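\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\RR}{\mathbb{R}}

\title{Indirect Covering Subtrees in $O(n\log n)$ Time by Deleting the
  Cheapest Leaf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study the indirect covering subtree problem of Kim et al.\ (1996).
  Every node of a tree with non-negative edge lengths hosts a customer
  who has a radius and a penalty.  One seeks a subtree minimizing its
  length plus the penalties of the customers that it fails to reach
  within their radii.  Spoerhase (2010) solved this problem, and its
  special case single maximum coverage location, in $O(n\log n)$ time by
  a recursive subdivision into two-terminal subtrees.  We give a simpler
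  proof of his theorem that uses no separators and no divide-and-conquer.
  Counting nodes minus edges reduces the problem to one summation problem
  on the leaves of a cubic tree.  We solve the latter by repeatedly
  deleting the leaf that is cheapest to delete.  When $k$ leaves remain,
  some deletion costs $O(n/k)$, so the total is a harmonic sum.  The
  algorithm is deterministic and uses linear space.  We also rederive the
  matching lower bound for real-number RAMs with the operations
  $+,-,\times,/$ from a theorem of Ben-Amram and Galil, and show that it
  holds already on paths if the radii may differ.
\end{abstract}

\section{Problem Definitions and Related Work}

Let $T=(V,E)$ be a tree with $n$ nodes and edge lengths
$c\colon E\to\RR_{\geq0}$, and let $d$ be the resulting distance.  Each
node $u$, viewed as a \emph{customer}, has a \emph{radius}
$\varrho(u)\geq0$ and a \emph{penalty} $\pi(u)\geq0$.  A node $v$
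\emph{covers} $u$ if $d(u,v)\leq\varrho(u)$.  A \emph{subtree} is a
non-empty connected subgraph, possibly a single node, and it covers $u$
if one of its nodes does.  For a subtree $Y$ we write $c(Y)$ for the
total length of its edges and $p(Y)$ for the total penalty of the
customers that it does not cover.

The \emph{indirect covering subtree problem} \cite{KLTW} is to find a
subtree $Y$ minimizing $c(Y)+p(Y)$.  In the \emph{single maximum coverage
location problem} \cite{MZH} the subtree has to be a single node.  As
usual, arithmetic operations and comparisons on reals take unit time.

\subsection{Related Work and Previous Results}

Maximum coverage location goes back to Megiddo, Zemel and Hakimi
\cite{MZH}.  Kim, Lowe, Tamir and Ward \cite{KLTW} solved indirect
covering subtree in $O(n\log^2n)$ time by splitting the tree at a
centroid, sorting both parts and scanning the sorted lists.  Spoerhase
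and Wirth \cite{SW} obtained $O(n\log^2n/\log\log n)$ for a single node.

Spoerhase \cite{Sp} reached $O(n\log n)$ for both problems and proved a
matching lower bound.  Following Kim et al., he reduces the problem to
three computations on directed trees with asymmetric, partly infinite
arc lengths.  In each of them he recursively cuts a subtree with two
terminals into at most five such subtrees of at most about half the size.
Every subtree carries four sorted lists, which are obtained by merging.

Sorted distance lists can also be built for an ordinary centroid
decomposition of a binary tree in $O(n\log n)$ time.  Gawrychowski,
Krasnopolsky, Mozes and Weimann \cite[Lemma~3]{GKMW} do this in their
work on dispersion, by running a second recursion inside every step of
the first; see Frederickson and Johnson \cite{FJ} for earlier work on
such representations of tree distances.  This offers another route to
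the same bound.  Both routes rest on a balanced decomposition of the
tree.

\subsection{Contribution and Outline of this Paper}

We give a self-contained proof of Spoerhase's $O(n\log n)$ bound that
makes two simplifications.  First, one identity replaces the three
directed computations by a single undirected one, in which customers and
locations are treated alike.  Second, we construct no decomposition.  We
repeat one local operation in greedy order, and an averaging argument
takes the place of the subdivision lemma and of the recurrence.

Several ingredients are borrowed.  Keeping a piece of the tree sorted
from both of its ends, so that merging can replace sorting, is
Spoerhase's idea \cite{Sp}.  The scan of two sorted lists, the use of
negative lengths and the final dynamic program come from Kim et al.\
\cite{KLTW}.  Deleting a leaf together with its neighbor is the basic
step of the parallel tree contraction algorithms in \cite{ADKP,KD}.
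Detecting a non-empty subtree by counting nodes minus edges is folklore.
What we add is the reduction and the observation that the greedy order
makes balancing unnecessary.

Section~\ref{sec:reduction} contains the reduction and
Section~\ref{sec:algorithm} the algorithm.  Together they prove the main
result, Theorem~\ref{thm:main}.  Section~\ref{sec:lower} treats the lower
bound and Section~\ref{sec:implications} the consequences for competitive
location.

\section{A Reduction to Leaf Sums}\label{sec:reduction}

For a node $v$ let $g(v)$ be the total penalty of the customers covered
by $v$.  For an edge $e$ let $g(e)$ be the total penalty of the customers
covered by \emph{both} ends of $e$.  Put $\pi(V):=\sum_{u\in V}\pi(u)$
and define the \emph{gain} of a subtree $Y$ as
\[
  \Phi(Y):=\sum_{v\in V(Y)}g(v)-\sum_{e\in E(Y)}\bigl(g(e)+c(e)\bigr).
\]

\begin{lemma}\label{lem:identity}
  Every subtree $Y$ satisfies $c(Y)+p(Y)=\pi(V)-\Phi(Y)$.
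\end{lemma}
\begin{proof}
  Fix a customer $u$, and let $Y_u$ be the subgraph of $Y$ induced by the
  nodes that cover $u$.  If two nodes cover $u$, then so does every node
  on the path between them.  Thus $Y_u$ is a tree if $Y$ covers $u$ and
  is empty if not.  Accordingly $|V(Y_u)|-|E(Y_u)|$ is $1$ or $0$.
  Multiplying by $\pi(u)$ and summing over $u$ gives
  $\sum_{v\in V(Y)}g(v)-\sum_{e\in E(Y)}g(e)=\pi(V)-p(Y)$.
\end{proof}

Once $g$ is known, both problems take linear time.  The best single node
is one that maximizes $g(v)$.  For the best subtree, root $T$ anywhere
and let $M(v)$ be the largest gain of a subtree whose topmost node is
$v$.  Such a subtree either omits a child $u$ of $v$, or contains the
edge $uv$ and a subtree with topmost node $u$.  These choices are
independent, so
\[
  M(v)=g(v)+\sum_{u\text{ child of }v}
  \max\bigl\{0,\;M(u)-g(uv)-c(uv)\bigr\}.
\]
We evaluate this bottom-up.  An optimal subtree is obtained by starting
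at a node with maximum $M(v)$ and descending along all edges whose term
is positive.

It remains to compute $g$.  Call a tree \emph{cubic} if all its nodes
have degree one or three.  In the \emph{leaf sum problem} we are given a
cubic tree $H$ with $N\geq3$ leaves, real edge lengths of either sign,
and a weight $w(y)$ for each leaf $y$.  Let $\delta(a,b)$ be the sum of
the lengths on the path from $a$ to $b$ in $H$.  For every leaf $x$ we
have to compute
\[
  G(x):=\sum\bigl\{\,w(y)\bigm| y\neq x\text{ is a leaf and }
  \delta(x,y)\leq0\,\bigr\}.
\]

\begin{lemma}\label{lem:reduction}
  For $n\geq2$, the computation of $g$ on all nodes and edges reduces in
  $O(n)$ time to one leaf sum problem with $N=3n-1$.
\end{lemma}
\begin{proof}
  Subdivide every edge of $T$ at its midpoint and attach new leaves as
  follows.
  \begin{itemize}
  \item To every $u\in V$ attach a leaf $u^*$ of weight $\pi(u)$ by an
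    edge of length $-\varrho(u)$.
  \item To every $v\in V$ attach a leaf $v^\circ$ of weight $0$ by an
    edge of length $0$.
  \item To the midpoint of every $e\in E$ attach a leaf $e^\circ$ of
    weight $0$ by an edge of length $c(e)/2$.
  \end{itemize}
  For all $u,v\in V$ and $e=ab\in E$ we then have
  \[
    \delta(u^*,v^\circ)=d(u,v)-\varrho(u)
    \quad\text{and}\quad
    \delta(u^*,e^\circ)=\max\{d(u,a),d(u,b)\}-\varrho(u).
  \]
  Hence $g(v)=G(v^\circ)$ and $g(e)=G(e^\circ)$.  Apart from the $3n-1$
  new leaves, all nodes have degree at least three.  While some node has
  larger degree, move two of its edges to a new node and join the two
  nodes by an edge of length $0$.  After $O(n)$ such steps the tree is
  cubic, and $\delta$ has not changed between leaves.
\end{proof}

\section{An \texorpdfstring{$O(n\log n)$}{O(n log n)} Algorithm}
\label{sec:algorithm}

We solve the leaf sum problem by shrinking $H$ to a single edge.  The
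current tree $K$ is cubic, its nodes are nodes of $H$, and initially
$K=H$.  Every edge $e$ of $K$ stands for a subtree $H_e$ of $H$, which is
needed only in the analysis.  The \emph{bag} $B_e$ is the set of leaves
of $H$ that lie in $H_e$.  We keep a counter $\gamma(x)$ for every leaf
$x$ of $H$ and maintain three invariants.
\begin{enumerate}
\item[(I1)] Each $H_e$ contains both ends of $e$, and every edge of $H$
  lies in exactly one $H_e$.  In particular, the bags partition the $N$
  leaves of $H$.
\item[(I2)] For each edge $uv$ of $K$ we store $\delta(u,v)$ and two
  lists $L(u,v)$ and $L(v,u)$.  Both contain the elements $x$ of
  $B_{uv}$, sorted in non-decreasing order by the keys $\delta(u,x)$ and
  $\delta(v,x)$, respectively.
\item[(I3)] For $x\in B_e$, the counter $\gamma(x)$ is the total weight
  of all $y\in B_e\setminus\{x\}$ with $\delta(x,y)\leq0$.
\end{enumerate}
At the start $H_e$ is the edge $e$ itself, each bag has at most one
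element, and all counters are zero.  When $K$ has become a single edge
there is only one bag, and (I3) says that $\gamma=G$.

The only property of $\delta$ that we need is the following.  If two
distinct edges $e,f$ of $K$ meet at $z$, then
\begin{equation}\label{eq:add}
  \delta(a,b)=\delta(a,z)+\delta(z,b)
  \qquad\text{for all nodes $a$ of $H_e$ and $b$ of $H_f$.}
\end{equation}
Indeed, by (I1) the paths from $a$ to $z$ and from $z$ to $b$ share no
edge, so together they form the path from $a$ to $b$ in the tree $H$.

Suppose that $K$ has at least three leaves.  Let $\ell$ be one of them,
let $z$ be its neighbor, and let $u,v$ be the other two neighbors of $z$
(see Figure~\ref{fig:delete}).  The \emph{price} of $\ell$ is
$|B_{z\ell}|+|B_{zu}|+|B_{zv}|$.  We \emph{delete} $\ell$ in two steps.
\begin{description}
\item[Scan.] For each ordered pair $(a,b)$ of distinct neighbors of $z$
  and each $x\in B_{za}$, add to $\gamma(x)$ the total weight of all
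  $y\in B_{zb}$ with $\delta(z,y)\leq-\delta(z,x)$.
\item[Merge.] Replace $\ell$, $z$ and the three edges at $z$ by one edge
  $uv$, with $H_{uv}:=H_{z\ell}\cup H_{zu}\cup H_{zv}$, and store
  $\delta(u,v)=\delta(u,z)+\delta(z,v)$.  Form $L(u,v)$ by merging
  $L(u,z)$ with copies of $L(z,\ell)$ and $L(z,v)$ in which all keys are
  increased by $\delta(u,z)$.  Form $L(v,u)$ symmetrically and discard
  the six old lists.
\end{description}

\begin{figure}[htp]
  \centering
  \begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.6pt}]
    \node[dot,label=below:$u$] (u) at (0,0) {};
    \node[dot,label=below:$z$] (z) at (1.8,0) {};
    \node[dot,label=below:$v$] (v) at (3.6,0) {};
    \node[dot,label=above:$\ell$] (l) at (1.8,1.3) {};
    \draw (u) -- node[below]{$B_{zu}$} (z) -- node[below]{$B_{zv}$} (v);
    \draw (z) -- node[right]{$B_{z\ell}$} (l);
    \draw[->,thick] (4.5,0.3) -- (5.5,0.3);
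    \node[dot,label=below:$u$] (uu) at (6.4,0) {};
    \node[dot,label=below:$v$] (vv) at (10.4,0) {};
    \draw (uu) -- node[above]{$B_{zu}\cup B_{z\ell}\cup B_{zv}$} (vv);
  \end{tikzpicture}
  \caption{Deleting the leaf $\ell$.  The rest of $K$ is not affected.}
  \label{fig:delete}
\end{figure}

\begin{lemma}\label{lem:delete}
  Deleting a leaf of price $q$ takes $O(1+q)$ time, preserves
  \textup{(I1)--(I3)}, and yields a cubic tree with one leaf fewer.
\end{lemma}
\begin{proof}
  The degrees of $u$ and $v$ do not change, so $K$ stays cubic and loses
  exactly one leaf.  The three united subtrees share $z$, so their union
  is a subtree and (I1) persists.  By \eqref{eq:add}, the stored length
  and the shifted keys are correct, which gives (I2).  Again by
  \eqref{eq:add}, the condition in the scan is equivalent to
  $\delta(x,y)\leq0$.  The scan considers, once each, precisely the
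  ordered pairs $(x,y)$ that now share a bag for the first time.  This
  gives (I3).

  Merging takes linear time.  In the scan, the leaves $y$ to be counted
  for $x$ form a prefix of $L(z,b)$, and this prefix only grows as $x$
  runs backwards through $L(z,a)$.  Thus one pass over the two lists with
  a running sum handles the pair $(a,b)$.
\end{proof}

So every order of deletions gives the correct result.  The next lemma
shows that a cheap deletion is always available.

\begin{lemma}\label{lem:cheap}
  If $K$ has $k\geq3$ leaves, then one of them has price at most $4N/k$.
\end{lemma}
\begin{proof}
  The bag of an edge $e$ counts towards the price of a leaf only if the
  edge at that leaf equals $e$ or meets $e$.  An edge without a leaf
  meets four other edges, and an edge with a leaf meets two.  Hence each
  bag counts for at most four leaves, and the $k$ prices sum to at most
  $4N$.
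\end{proof}

The algorithm is now a single rule: \emph{while $K$ has at least three
leaves, delete a leaf of minimum price.}  We keep the leaves of $K$ in a
binary heap ordered by price.  A deletion changes only the prices to
which the new bag contributes, and we have just seen that there are at
most four of them.  So the heap costs $O(\log N)$ per deletion.  By
Lemmas~\ref{lem:delete} and~\ref{lem:cheap} the total time is
\[
  \sum_{k=3}^{N}O\Bigl(\frac Nk+\log N\Bigr)=O(N\log N).
\]
Between deletions every leaf of $H$ occurs in exactly two lists, so the
space is $O(N)$.  The case $n=1$ being trivial, this and
Section~\ref{sec:reduction} prove the main result.

\begin{theorem}\label{thm:main}
  On a tree with $n$ nodes, the indirect covering subtree problem and the
  single maximum coverage location problem can be solved
  deterministically in $O(n\log n)$ time and $O(n)$ space.\qed
\end{theorem}

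\section{A Matching Lower Bound}\label{sec:lower}

For completeness we also recover the lower bound of \cite{Sp}.  We use
the same external theorem, and our first construction is a variant of the
one given there.  In this section a \emph{real RAM} has integer memory
addresses, assignments, branching on comparisons, and the operations
$+,-,\times,/$ on reals.  It has no rounding operation.

\begin{theorem}[Ben-Amram and Galil \cite{BG}]\label{thm:bg}
  If a real RAM decides membership in $W\subseteq\RR^m$ in worst-case
  time $t$, and the interior of $W$ has $\beta$ connected components,
  then $t+m=\Omega(\log\beta)$.
\end{theorem}

Let $W$ be the set of all $y\in(0,m)^m$ that have no integer coordinate.
It is open and has $m^m$ components, so deciding it takes
$\Omega(m\log m)$ time.  Given $y$, we check that $y\in(0,m)^m$ and then
build, in linear time, one of the following two instances.  Both have
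$3m+1$ nodes and unit penalties.  Both contain a path $x_0,\dots,x_m$
with edges of length one, and further nodes $a_j,b_j$ for
$j=1,\dots,m$.
\begin{description}
\item[Uniform radii.] Attach $a_j$ to $x_0$ by an edge of length $m-y_j$,
  and $b_j$ to $x_m$ by an edge of length $y_j$.  All radii are $m$.
\item[A path.] Extend the path to
  $a_m,\dots,a_1,x_0,\dots,x_m,b_1,\dots,b_m$ with edges of length one.
  Put $\varrho(a_j):=j+y_j$, $\varrho(b_j):=m+j-y_j$ and
  $\varrho(x_i):=m$.
\end{description}
In either instance $x_i$ covers all of $x_0,\dots,x_m$.  It covers $a_j$
if and only if $i\leq y_j$, and $b_j$ if and only if $i\geq y_j$.
Therefore $p(x_i)=m-|\{\,j\mid y_j=i\,\}|$.  No $a$-node covers a $b$-node
or vice versa, so these nodes have $p\geq m$.  Hence the minimum of $p$
over all nodes is $m$ if $y\in W$ and is smaller otherwise.

Finally, all edge lengths are positive, so we may scale lengths and radii
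until every edge is longer than the total penalty $3m+1$.  Then every
optimal subtree is a single node.

\begin{theorem}\label{thm:lower}
  On a real RAM, single maximum coverage location and indirect covering
  subtree require $\Omega(n\log n)$ time, even with unit penalties.  This
  holds on trees with uniform radii, and also on paths with individual
  radii.\qed
\end{theorem}

Spoerhase \cite{Sp} asks whether paths admit faster algorithms.  In this
model, and with individual radii, they do not.

\section{Implications for Related Problems}\label{sec:implications}

In the discrete \emph{$(1,X)$-medianoid problem} the nodes have
non-negative weights and a competitor occupies a non-empty set
$X\subseteq V$.  We look for a node $v$ maximizing the weight of the
nodes $u$ with $d(u,v)<d(u,X)$.  All values $d(u,X)$ can be found by one
upward and one downward pass over $T$.  Take them as radii and take the
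weights as penalties.  If we make the inequality strict in the
definitions of covering and of $G$, in (I3) and in the scan, then the
algorithm computes the objective value of every node.  This reproves a
result of \cite{Sp}.

\begin{corollary}
  On trees, the discrete $(1,X)$-medianoid problem can be solved in
  $O(n\log n)$ time.\qed
\end{corollary}

The further applications in \cite{Sp}, to facilities in the interior of
edges and to the $(1,p)$-centroid problem, use the coverage algorithm
only as a subroutine.  The present algorithm can be substituted there.

\section{Concluding Remarks}

The optimal running time for indirect covering subtree needs no balanced
decomposition, because a leaf can be deleted in time linear in the three
bags next to it and the average leaf is cheap.  The proof of
Lemma~\ref{lem:cheap} bounds the average price, so even the heap can be
dropped if one accepts randomization: deleting a uniformly random leaf in
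every step takes $O(n\log n)$ expected time.  It would be interesting to
see which other location problems on trees can be handled by the same
rule.

\begin{thebibliography}{99}

\bibitem{ADKP} K.~Abrahamson, N.~Dadoun, D.~G. Kirkpatrick and
  T.~Przytycka.  A simple parallel tree contraction algorithm.
  \emph{Journal of Algorithms} 10:287--302, 1989.

\bibitem{BG} A.~M. Ben-Amram and Z.~Galil.  Topological lower bounds on
  algebraic random access machines.  \emph{SIAM Journal on Computing}
  31:722--761, 2001.

\bibitem{FJ} G.~N. Frederickson and D.~B. Johnson.  Finding $k$th paths
  and $p$-centers by generating and searching good data structures.
  \emph{Journal of Algorithms} 4:61--80, 1983.

\bibitem{GKMW} P.~Gawrychowski, N.~Krasnopolsky, S.~Mozes and O.~Weimann.
  Dispersion on trees.  arXiv:1706.09185, 2017.

\bibitem{KLTW} T.~U. Kim, T.~J. Lowe, A.~Tamir and J.~E. Ward.  On the
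  location of a tree-shaped facility.  \emph{Networks} 28:167--175, 1996.

\bibitem{KD} S.~R. Kosaraju and A.~L. Delcher.  Optimal parallel
  evaluation of tree-structured computations by raking.  In \emph{Proc.\
  Aegean Workshop on Computing}, LNCS 319, pages 101--110, 1988.

\bibitem{MZH} N.~Megiddo, E.~Zemel and S.~L. Hakimi.  The maximum
  coverage location problem.  \emph{SIAM Journal on Algebraic and
  Discrete Methods} 4:253--261, 1983.

\bibitem{Sp} J.~Spoerhase.  An optimal algorithm for the indirect
  covering subtree problem.  arXiv:1002.0580, 2010.  Conference version:
  An optimal algorithm for single maximum coverage location on trees and
  related problems, \emph{Proc.\ ISAAC 2010}.  Our descriptions refer to
  the arXiv version.

\bibitem{SW} J.~Spoerhase and H.-C. Wirth.  An
  $O(n(\log n)^2/\log\log n)$ algorithm for the single maximum coverage
  location or the $(1,X_p)$-medianoid problem on trees.
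  \emph{Information Processing Letters} 109:391--394, 2009.

\end{thebibliography}

\end{document}
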